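\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm}
\usepackage{fullpage}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\Gather}{\mathrm{Gather}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof for Linear-time, Fully Distributed Irregular Gather}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tr\"aff showed in 2017 that $p$ processors, each knowing only the size
$m_i$ of its own data block, can gather their blocks at a root $r$ in
time $3\ceiling{\log_2 p}\alpha+\beta\sum_{i\neq r}m_i$, plus a
data-dependent penalty if $r$ is prescribed. The network is fully
connected, one-ported and bidirectional, a message with $m$ data units
costs $\alpha+\beta m$, and a constant-size control message costs
$\alpha$. We prove this theorem by a different and simpler algorithm.
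In a fixed binary search tree, every processor collects its lighter
subtree and lets the heavier one bypass it. No local roots are elected,
no waiting times are analyzed, and all values of $p$ are treated
alike. The bound then holds for every prescribed root without the
penalty. Data messages consist of consecutive blocks in rank order,
except that the root's own block, which is never transmitted, is
skipped. If such skipping is forbidden, a short corollary gives the
bound with a penalty of the original form.
\end{abstract}

\section{Introduction}

In the \emph{irregular gather} problem, each processor $i$,
$0\leq i<p$, holds a block of $m_i\geq 0$ data units, and a root
processor $r$ must end up with all blocks in rank order. Scatter is
the reverse operation. MPI offers the two as \texttt{MPI\_Gatherv} and
\texttt{MPI\_Scatterv}~\cite{MPI}. Sending every block straight to the
root costs $p-1$ start-ups. Forwarding along a fixed binomial tree
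needs only $\ceiling{\log_2 p}$ rounds, but may move a large block in
every one of them. The aim is to pay logarithmically many start-ups
and, in elapsed time, to pay for each data unit only once.

Chan et al.~\cite{Chan} survey the algorithms for blocks of equal
size. For unequal blocks, Bhatt et al.~\cite{Bhatt} schedule the
operations in tree networks, and Tr\"aff~\cite{Traff04} and Dichev et
al.~\cite{Dichev} build communication trees from global knowledge of
the sizes. The closest work is Tr\"aff's distributed
algorithm~\cite{Traff17}, which needs no such knowledge. His main
theorem bounds the time for gathering at a given root by
\begin{equation}
\label{eq:bound}
3\ceiling{\log_2 p}\alpha+\beta\sum_{i\neq r}m_i
\end{equation}
plus, if the root has to wait, a penalty of at most
\begin{equation}
\label{eq:penalty}
\beta\Bigl(M_{d'}-m_{r_{d'}}-\sum_{0\leq j<d'}M_j\Bigr)
\end{equation}
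for some $d'<\ceiling{\log_2 p}$. Here $M_j$ is the amount of data in
a tree of at most $2^j$ processors with local root $r_j$. His proof
merges subcubes and elects the root of each by comparing gather times.
It then analyzes the waiting caused by a prescribed root, maintains an
invariant linking the elected root of each subcube to a second, fixed
root, and adds rules for incomplete hypercubes. A later
paper~\cite[Proposition~1 of the arXiv version]{Traff19} states an
offline variant in which the subtree with less data sends to the one
with more, and the root is again chosen by the construction.

We work in the model of~\cite{Traff17}. Any two processors can
communicate, in both directions at once, and each processor has one
partner at a time. A transmission starts when both partners are ready,
and each must know the identity of the other. Sending $m$ data units
takes time $\alpha+\beta m$. As in~\cite{Traff17}, local work is not
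counted, and neither is the $\beta$-cost of a constant number of
control integers per message. Counting the latter would add
$O(\beta\log p)$ to the bounds there and here. Initially, processor
$i$ knows only $i$, $p$, $r$ and $m_i$. In
Section~\ref{sec:algorithm} a receiver sees the length of a message on
arrival; Section~\ref{sec:implementation} supplies the lengths in
advance with no further messages. A data message is a run of blocks in
rank order that is contiguous in the buffers of both partners.
Processors other than the root never hold block $r$ and leave no gap
for it, so for them blocks $r-1$ and $r+1$ are adjacent.

We prove~(\ref{eq:bound}) for every given root, with no penalty
(Theorem~\ref{thm:main}). This implies Tr\"aff's theorem both for a
prescribed root and for a root left to the algorithm. His messages
never skip block $r$. If this is made a requirement, our algorithm
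still gives~(\ref{eq:bound}) with a penalty of the
form~(\ref{eq:penalty}) (Corollary~\ref{cor:strict}).

The simplification comes from changing the statement that is proved by
induction: we gather a range of processors at an \emph{arbitrary
processor outside the range}. The heavier half of the range can then
go to that same processor, while the middle processor collects the
lighter half. A prescribed root is just the outermost instance of the
recursion, and no root has to be elected or located. Hiding the
cheaper of two gathers behind the more expensive one is Tr\"aff's
idea~\cite{Traff17,Traff19}. The processors that send to a common
receiver form a heavy path, in a weighted version of the decomposition
of Sleator and Tarjan~\cite{SleatorTarjan}. In-order numbered trees,
and the upward and downward sweeps that carry our control information,
are familiar from prefix sums~\cite{Blelloch,SandersTraff}. The proofs
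use no result from these papers.

\section{Problem and algorithm}
\label{sec:algorithm}

Let $p\geq 2$ and $d=\ceiling{\log_2 p}$. Until Theorem~\ref{thm:main},
the root is processor $0$. For $a<b$, the \emph{interval} $I=(a,b)$
consists of the processors $a+1,\ldots,b-1$ and holds
$M(I)=\sum_{i\in I}m_i$ data units. A nonempty interval has the
\emph{middle} $c=\lfloor(a+b)/2\rfloor$ and the two possibly empty
\emph{halves} $(a,c)$ and $(c,b)$. If $b-a\leq 2^h$, then $c-a$ and
$b-c$ are at most $2^{h-1}$. We use only the intervals obtained from
$(0,p)$ by repeated halving. They depend on $p$ alone, and every
non-root processor is the middle of exactly one of them.

The half with more data is the \emph{heavy} half $A$, and the other is
the \emph{light} half $B$. In a tie, the left half is heavy. The
following procedure brings the blocks of $I$ to a \emph{target}
processor $t\notin I$.

\begin{quote}
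$\Gather(I,t)$: If $I$ is empty, do nothing. Otherwise:
\begin{enumerate}
\item Run $\Gather(A,t)$ and $\Gather(B,c)$ in parallel.
\item Processor $c$ sends its own block and the blocks of $B$ to $t$.
\end{enumerate}
\end{quote}
Since $c$ is adjacent to $B$, the blocks in Step~2 are consecutive and
form one message, the \emph{packet} of $c$. The algorithm is
$\Gather((0,p),0)$. Table~\ref{tab:example} shows an example.

\begin{lemma}
\label{lem:time}
Let $I=(a,b)$ with $b-a\leq 2^h$, and let $t\notin I$. If all
processors know their partners, $\Gather(I,t)$ takes time at most
$h\alpha+\beta M(I)$.
\end{lemma}

\begin{proof}
We use induction on $h$; an empty interval takes no time. The two
calls in Step~1 use the disjoint processor sets $A\cup\{t\}$ and
$B\cup\{c\}$. As $M(B)\leq M(A)$, both are finished by time
$(h-1)\alpha+\beta M(A)$. Step~2 adds $\alpha+\beta(m_c+M(B))$, and
$M(A)+m_c+M(B)=M(I)$.
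\end{proof}

\begin{table}
\centering
\begin{tabular}{l|ccccccc}
Sender & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\hline
Block size & 2 & 1 & 3 & 1 & 9 & 2 & 1\\
Blocks sent & 1 & 1--2 & 3 & 1--4 & 5 & 6--7 & 7\\
Target & 2 & 4 & 4 & 0 & 0 & 0 & 6\\
Done at & $\alpha+2\beta$ & $2\alpha+6\beta$ & $\alpha+3\beta$ &
$3\alpha+19\beta$ & $\alpha+9\beta$ & $2\alpha+12\beta$ & $\alpha+\beta$
\end{tabular}
\caption{$\Gather((0,8),0)$. The heavy half $\{5,6,7\}$ goes to the
root while the middle processor $4$ collects the light half
$\{1,2,3\}$.}
\label{tab:example}
\end{table}

The partners are found by passing sums up through the intervals and
passing targets down.

\begin{lemma}
\label{lem:partners}
In $2d-1$ steps with constant-size messages, every processor can learn
its partners in $\Gather((0,p),0)$ and their order.
\end{lemma}

\begin{proof}
Starting from an interval $I$, keep passing to the heavy half until an
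empty interval $(z,z+1)$ is reached, and put $z(I)=z$. In
$\Gather(I,t)$, the target receives from the middles met on this
descent, innermost first. They can be listed from $I$ and $z(I)$,
because the descent goes left at a middle $c$ exactly when $z(I)<c$.
Call $M(I)$ and $z(I)$ the \emph{summary} of $I$.

\emph{Upward.} Processors $a,\ldots,b-1$ make the summary of $I=(a,b)$
known to $a$ as follows. If $I$ is empty, then $M(I)=0$ and $z(I)=a$.
Otherwise $a$ and $c$ recursively obtain the summaries of $(a,c)$ and
$(c,b)$, in parallel on disjoint processor sets. They exchange these
in one step, with $c$ also sending $m_c$. Both now know which half is
heavy, and hence know $M(I)$ and $z(I)=z(A)$. For $(0,p)$ this takes
at most $d$ steps. Afterwards each middle knows $z(B)$ for its light
half $B$, and the root knows $z((0,p))$. So every processor knows its
senders.

\emph{Downward.} When $a$ knows the target $t$ of a nonempty interval
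$(a,b)$, it sends $t$ to $c$, which thus learns where its packet goes.
Both now know the targets of the halves, namely $t$ for $A$ and $c$
for $B$, and they continue in parallel with $(a,c)$ and $(c,b)$. The
target of $(0,p)$ is known to everyone, so the first message is
omitted and $d-1$ steps suffice.
\end{proof}

The phases need no synchronization, since a processor that enters a
phase early cannot delay any transmission. Their time bounds therefore
add up.

\begin{theorem}
\label{thm:main}
In the model of Section~1, for any number of processors $p$, any block
sizes $m_i\geq 0$ and any given root $r$, the irregular gather problem
can be solved in time at most
$3\ceiling{\log_2 p}\alpha+\beta\sum_{i\neq r}m_i$, including the
distributed construction of the communication tree.
\end{theorem}

\begin{proof}
The case $p=1$ is trivial. Otherwise give the root the number $0$ and
number the other processors $1,\ldots,p-1$ in rank order. By the two
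lemmas, all blocks reach the root within time
$(3d-1)\alpha+\beta\sum_{i\neq r}m_i$.

The spare start-up pays for stepping over block $r$ in the root's
buffer. The packets received by the root are disjoint ranges, so at
most one has blocks on both sides of block $r$. It is sent as two
messages, which adds at most $\alpha$. Both partners know the packet's
range, and the sender knows where to cut if every amount of data is
recorded as two numbers, one for the ranks below $r$ and one for those
above.
\end{proof}

This completes the proof of the main result. For $r=0$ nothing is
renumbered, and no message skips a block. If skipping is forbidden for
other roots as well, we can apply this case to the subcubes around
$r$. The choice of subcubes and the waiting argument in the next proof
follow~\cite[Lemma~2]{Traff17}.

\begin{corollary}
\label{cor:strict}
If no message may skip block $r$, the problem can be solved in
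time~(\ref{eq:bound}), plus possibly a penalty of at
most~(\ref{eq:penalty}) for some $d'<d$. Here $M_j$ is the amount of
data in a tree of at most $2^j$ processors, and its local root $r_j$
is its lowest ranked processor.
\end{corollary}

\begin{proof}
For $0\leq j<d$, the ranks whose highest bit differing from $r$ is bit
$j$ form a range of at most $2^j$ processors. Each nonempty range
gathers at its first processor $r_j$, by time
$3j\alpha+\beta(M_j-m_{r_j})$. In order of increasing $j$, the root
receives from $r_j$ first the number $M_j$ and then the data. If it
never waits, it meets~(\ref{eq:bound}). If it last waits for $r_{d'}$,
it finishes by time
\[
3d'\alpha+\beta(M_{d'}-m_{r_{d'}})+\sum_{d'\leq j<d}(2\alpha+\beta M_j).
\]
Since $\sum_j M_j=\sum_{i\neq r}m_i$, this is at most the sum
of~(\ref{eq:bound}) and~(\ref{eq:penalty}).
\end{proof}

\section{Implementation remarks}
\label{sec:implementation}

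In Tr\"aff's algorithm, receivers know message lengths beforehand and
never reorder blocks. The algorithm of Theorem~\ref{thm:main} can have
the same properties with no further messages.

The packet of $c$ is adjacent to $A$, which is the part of $I$ that
the target already has. A target therefore fills its buffer outward
from the position between blocks $z(I)$ and $z(I)+1$, and knows from
$z(I)$ on which side each packet belongs. To place the first packet,
extend the summary of $I$ by the length of that packet and by the
amount of data in the blocks of $I$ numbered at most $z(I)$. Both are
computed from $m_c$ and the extended summaries of the halves.

Each later packet is announced by its predecessor. In the downward
sweep, pass along with the target of $I$ the length of the packet that
this target receives directly after $\Gather(I,t)$, if there is one.
For $A$ this length is $m_c+M(B)$, and for $B$ and $(0,p)$ there is
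none. The middle of $I$ attaches the value for $I$ to its packet as a
constant-size header. Since amounts are recorded as two numbers, this
also announces both parts of a packet that is cut. Every message can
thus be received directly into its place in the receiver's buffer.

For scatter, run the same two sweeps and reverse the data movement:
$t$ first sends $c$ its packet, and then $t$ scatters $A$ while $c$
scatters $B$. The recurrence of Lemma~\ref{lem:time} is unchanged. To
supply the lengths, include $m_c+M(B)$ in the summary of $I$, which
gives every sender the length of its first packet. While receiving its
packet, $c$ returns the corresponding value for $A$, if $A$ is
nonempty, over the bidirectional link. This is the next length that
$t$ needs. The bound of Theorem~\ref{thm:main} therefore holds for
scatter too.

\section{Conclusion}

Gathering an interval at a processor outside it reduces the time
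analysis of irregular gather to the inequality $M(B)\leq M(A)$, and
the tree construction to one upward and one downward sweep over fixed
intervals. This proves Tr\"aff's theorem, and removes its penalty when
messages may skip the root's block. The results concern the cost model
only; we have not measured an implementation.

\begin{thebibliography}{10}

\bibitem{Bhatt}
S.~N. Bhatt, G.~Pucci, A.~Ranade, and A.~L. Rosenberg.
\newblock Scattering and gathering messages in networks of processors.
\newblock {\em IEEE Transactions on Computers}, 42(8):938--949, 1993.

\bibitem{Blelloch}
G.~E. Blelloch.
\newblock Scans as primitive parallel operations.
\newblock {\em IEEE Transactions on Computers}, 38(11):1526--1538, 1989.

\bibitem{Chan}
E.~Chan, M.~Heimlich, A.~Purkayastha, and R.~A. van~de Geijn.
\newblock Collective communication: theory, practice, and experience.
\newblock {\em Concurrency and Computation: Practice and Experience},
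  19(13):1749--1783, 2007.

\bibitem{Dichev}
K.~Dichev, V.~Rychkov, and A.~L. Lastovetsky.
\newblock Two algorithms of irregular scatter/gather operations for
  heterogeneous platforms.
\newblock In {\em 17th European MPI Users' Group Meeting (EuroMPI)},
  pages 289--293, 2010.

\bibitem{MPI}
MPI Forum.
\newblock {\em MPI: A Message-Passing Interface Standard. Version 3.0},
  2012.

\bibitem{SandersTraff}
P.~Sanders and J.~L. Tr\"aff.
\newblock Parallel prefix (scan) algorithms for MPI.
\newblock In {\em 13th European PVM/MPI Users' Group Meeting}, pages
  49--57, 2006.

\bibitem{SleatorTarjan}
D.~D. Sleator and R.~E. Tarjan.
\newblock A data structure for dynamic trees.
\newblock {\em Journal of Computer and System Sciences},
  26(3):362--391, 1983.

\bibitem{Traff04}
J.~L. Tr\"aff.
\newblock Hierarchical gather/scatter algorithms with graceful
  degradation.
\newblock In {\em 18th International Parallel and Distributed
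  Processing Symposium (IPDPS)}, page~80, 2004.

\bibitem{Traff17}
J.~L. Tr\"aff.
\newblock Practical, linear-time, fully distributed algorithms for
  irregular gather and scatter.
\newblock arXiv:1702.05967, 2017.

\bibitem{Traff19}
J.~L. Tr\"aff.
\newblock On optimal trees for irregular gather and scatter collectives.
\newblock {\em IEEE Transactions on Parallel and Distributed Systems},
  30(9):2060--2074, 2019. arXiv:1711.08731.

\end{thebibliography}

\end{document}
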